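\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{{\tt i}}

\title{2D Eigenvalue Problem: Sharp Bounds on the Number of Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two dimensional eigenvalue problem (2DEVP) of an $n\times n$ Hermitian pair $(A,C)$, with $C$ indefinite, describes the real stationary points of the eigencurves of $A-\mu C$. Su, Lu and Bai characterized the pairs that have finitely many 2D-eigenvalues. We determine how large this number can be. We bound the number of isolated 2D-eigenvalues of every pair by an explicit function of the nullity and the eigenvalue multiplicities of $C$. For every choice of these data and of the signs of the eigenvalues, the bound is attained by a real symmetric pair in which the eigenvalues of $C$ are suitably graded. In particular, the maximum for $C$ of rank $r$ is $(r-1)(2n-r)$, and all $n(n-1)$ solutions of the generic complex problem can be real. The finite numbers of 2D-eigenvalues that occur in order $n$ are exactly $1,2,\dots,n(n-1)$. We also determine which $3\times3$ matrices $C$ admit six 2D-eigenvalues, and show that the maximum is $2m^2$ for the 2DEVP of the distance to instability of an $m\times m$ matrix.
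\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A,C\in\mathbb{C}^{n\times n}$ be Hermitian, with $C$ indefinite. We count the points $(\mu,\lambda)\in\R^2$ for which the equations
\begin{equation}\label{2deig}
\left\{
\begin{aligned}
(A-\mu C)x&=\lambda x,\\
x^HCx&=0,\\
x^Hx&=1
\end{aligned}
\right.
\end{equation}
have a solution $x\in\mathbb{C}^n$. Su, Lu and Bai \cite{SLB} named these points the \emph{2D-eigenvalues} of $(A,C)$, and named \eqref{2deig} the \emph{two dimensional eigenvalue problem} (2DEVP). Every local extremum of an eigenvalue of $A-\mu C$, as a function of $\mu$, is a 2D-eigenvalue. The number of 2D-eigenvalues therefore controls the number of local solutions in eigenvalue optimization problems such as the distance to instability \cite{VanLoan}. It is also the number of candidates among which a local method, such as the Rayleigh quotient iteration of \cite{LSB}, must find the desired one.

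The main theorem of \cite{SLB} states that the number of 2D-eigenvalues is finite if and only if the pair $(A-\sigma I,C)$ is regular for every $\sigma\in\R$. Otherwise the 2D-eigenvalues fill some horizontal lines, and finitely many lie off these lines. The argument there gives no bound on the number.

Plestenjak \cite{Ple} studied a complex version of \eqref{2deig} for general bivariate pencils. It amounts to finding the values of $\lambda$ for which $\det(A-\mu C-\lambda I)$ has a multiple root $\mu$, a problem treated earlier in \cite{JKM,MP}. A generic pencil has $n(n-1)$ complex solutions, and a biregular pencil has at most $n(n-1)$ smooth critical points \cite[Section~2]{Ple}. Thus the number $n(n-1)$ is known as a count over $\mathbb{C}$. However, a real symmetric problem can have nonreal solutions \cite[Example~2.8]{Ple}, and these are not 2D-eigenvalues. To the best of our knowledge, the largest number of real solutions has not been determined. Moreover, the generic count does not account for singular $C$, or for multiple eigenvalues of $C$, which are always present in the distance to instability.

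The objective of this paper is to settle both points. Let $c_1,\dots,c_s$ be the distinct nonzero eigenvalues of $C$, and let $m_1,\dots,m_s$ be their multiplicities. Let $p,q\ge1$ be the numbers of positive and negative eigenvalues, $r=p+q$ the rank, and $m_0=n-r$ the nullity. Define
\begin{equation}\label{eq:D}
D(C)=2\sum_{1\le k<l\le s}m_km_l+2m_0(r-1).
\end{equation}
We write $N(A,C)$ for the number of isolated 2D-eigenvalues. Under the regularity condition of \cite{SLB}, it is the number of all 2D-eigenvalues. We prove the following results.
\begin{enumerate}[(i)]
\item $N(A,C)\le D(C)$ for every pair, with no regularity or genericity assumption (Theorem~\ref{thm:upper}).
\item For any prescribed nullity, multiplicities and signs, equality holds for some real symmetric pair (Theorem~\ref{thm:sharp}). One positive and one negative eigenvalue of $C$ are arbitrary, and the others are taken successively small. In particular, the maximum of $N(A,C)$ for any given indefinite inertia is $(r-1)(2n-r)$.
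\item Some restriction on the eigenvalues in (ii) is necessary. A $3\times3$ matrix $C$ with eigenvalues $c_1\ge c_2>0>c_3$ admits six isolated 2D-eigenvalues if and only if $2/c_1<1/c_2+1/c_3$ (Theorem~\ref{thm:three}).
\item Let $C$ be nonsingular and as in (ii). As $A$ ranges over the Hermitian matrices for which the eigencurves do not intersect, $N(A,C)$ takes exactly the integer values from $2\min\{p,q\}$ to $D(C)$ (Theorem~\ref{thm:range}). It follows that the finite numbers of 2D-eigenvalues that occur in order $n$ are exactly $1,2,\dots,n(n-1)$.
\end{enumerate}

The main result is (ii). A classical way to make all solutions of such a problem real is to perturb a union of lines; see \cite{PRS} for the related problem of real normals to a plane curve. For the 2DEVP this means perturbing a diagonal pair. Only crossings of lines with opposite slopes then contribute, and they yield $2pq\le n^2/2$ points. We instead enlarge the pair repeatedly, inserting weakly coupled and almost horizontal eigencurves just below the minimum of the largest eigenvalue. The rescalings involved are in the spirit of Viro's patchworking \cite{Viro}. The signs that make this choice of level work form the sign characteristic, or Krein signature, of a Hermitian pencil \cite{GLR,KM}.

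Section~\ref{sec:param} collects the facts on eigencurves that we need. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:sharp} constructs pairs that attain it. Section~\ref{sec:three} treats 3-by-3 problems, and Section~\ref{sec:range} treats the numbers below the maximum. The distance to instability is discussed in Section~\ref{sec:dti}. Section~\ref{sec:conclude} concludes the paper.

\section{The associated parameter eigenvalue problem}\label{sec:param}

For $\mu\in\R$, let $\lambda_1(\mu)\ge\dots\ge\lambda_n(\mu)$ be the eigenvalues of $A-\mu C$. These functions are the \emph{sorted eigencurves}. We say that the eigencurves are \emph{disjoint} if all these inequalities are strict for all $\mu\in\R$. We write
\[
f(\mu,\lambda)=\det(\lambda I+\mu C-A)\in\R[\mu,\lambda].
\]
Part (a) of the next theorem is due to Rellich \cite{Rel}. All three parts can be found in \cite[Sections~4 and~5]{SLB}.

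\begin{theorem}[\cite{Rel,SLB}]\label{thm:known}
\begin{enumerate}[(a)]
\item There are real analytic functions $\widetilde\lambda_1,\dots,\widetilde\lambda_n$ on $\R$, the analytic eigencurves, such that $f=\prod_i(\lambda-\widetilde\lambda_i(\mu))$. They have analytic orthonormal eigenvectors $x_i(\mu)$, and $\widetilde\lambda_i'=-x_i^HCx_i$.
\item A point $(\mu_*,\lambda_*)$ is a 2D-eigenvalue if and only if there are indices $i,j$, possibly equal, with $\widetilde\lambda_i(\mu_*)=\widetilde\lambda_j(\mu_*)=\lambda_*$ and $\widetilde\lambda_i'(\mu_*)\widetilde\lambda_j'(\mu_*)\le0$.
\item Every local extremum of a sorted eigencurve is a 2D-eigenvalue. The function $\lambda_1$ is convex and $\lambda_n$ is concave.
\end{enumerate}
\end{theorem}

As in \cite[Section~6]{SLB}, we study large $\mu$ through the analytic eigencurves $\widehat\lambda_i(\epsilon)$ of $-C+\epsilon A$. On $(0,\infty)$, the functions $\mu\widehat\lambda_i(1/\mu)$ give a second analytic factorization of $f$, so they coincide with the $\widetilde\lambda_i$ after renumbering. Hence, as $\mu\to+\infty$,
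\begin{equation}\label{eq:asym}
\widetilde\lambda_i(\mu)=-\gamma_i\mu+O(1),\qquad
\widetilde\lambda_i'(\mu)=-\gamma_i+O(\mu^{-2}),
\end{equation}
where $\gamma_1,\dots,\gamma_n$ are the eigenvalues of $C$ with multiplicity. Also, $\lambda_i(\mu)/|\mu|$ tends to the $i$-th largest eigenvalue of $\mp C$ as $\mu\to\pm\infty$. Therefore
\begin{equation}\label{eq:coercive}
\lambda_i(\mu)\to+\infty\quad\text{and}\quad\lambda_{n+1-i}(\mu)\to-\infty
\quad\text{as }|\mu|\to\infty,\qquad 1\le i\le\min\{p,q\}.
\end{equation}

\begin{definition}\label{def:vertex}
A \emph{vertex} of a real polynomial $h(u,v)$ is a real point at which $h=h_u=0$ and $h_vh_{uu}\ne0$. A vertex of $f(\mu,\lambda)$ is called a \emph{nondegenerate} 2D-eigenvalue.
\end{definition}

Equivalently, $(\mu_*,\lambda_*)$ is nondegenerate if $\lambda_*=\lambda_i(\mu_*)$ is a simple eigenvalue, $\lambda_i'(\mu_*)=0$ and $\lambda_i''(\mu_*)\ne0$. Such a point is an isolated 2D-eigenvalue. Vertices are preserved when each variable is translated and rescaled. At a vertex, the Jacobian determinant of $(h,h_u)$ is $-h_vh_{uu}\ne0$. By the implicit function theorem, \emph{a vertex persists under small real perturbations of the coefficients}.

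\begin{example}\label{ex:hyperbola}
Let $c>0>c'$ and $a>0$. For $A=\left[\begin{smallmatrix}0&a\\a&0\end{smallmatrix}\right]$ and $C=\diag(c,c')$ we have
\[
f=(\lambda+c\mu)(\lambda+c'\mu)-a^2 .
\]
The equations $f=f_\mu=0$ have exactly two solutions (cf.\ \cite[Section~3]{SLB}):
\[
\lambda=\pm\frac{2a\sqrt{-cc'}}{c-c'},\qquad \mu=-\frac{c+c'}{2cc'}\,\lambda .
\]
At both of them $f_{\mu\mu}=2cc'$ and $\lambda f_\lambda=2a^2$, so both are vertices. \hfill$\Box$
\end{example}

This example is the local model of the familiar avoided crossing.

\begin{proposition}\label{prop:cross}
Suppose that the null space of $A-\mu_0C-\lambda_0I$, with $\mu_0,\lambda_0\in\R$, has an orthonormal basis $x,y$ such that $x^HCx>0>y^HCy$ and $x^HCy=0$. Let $E$ be Hermitian with $x^HEy\ne0$. Then for all small $\epsilon>0$, the pair $(A+\epsilon E,C)$ has two nondegenerate 2D-eigenvalues that tend to $(\mu_0,\lambda_0)$ as $\epsilon\to0$.
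\end{proposition}

\begin{proof}
Put $\mu=\mu_0+\epsilon u$ and $\lambda=\lambda_0+\epsilon v$. In an orthonormal basis that begins with $x,y$,
\[
\lambda I+\mu C-A-\epsilon E=\diag(0,0,\Delta)+\epsilon(vI+uC-E),
\]
where $\Delta$ is nonsingular. Divide the first two rows by $\epsilon$. The resulting determinant is a real polynomial in $(u,v,\epsilon)$. At $\epsilon=0$ it equals
\[
\det\Delta\cdot\left[(v+u\,x^HCx-x^HEx)(v+u\,y^HCy-y^HEy)-|x^HEy|^2\right].
\]
After a translation of $(u,v)$, this is a multiple of the polynomial in Example~\ref{ex:hyperbola}. Its two vertices persist for small $\epsilon$.
\end{proof}

\section{An upper bound on the number of 2D-eigenvalues}\label{sec:upper}

The pair $(A-\sigma I,C)$ is singular, that is, $f(\cdot,\sigma)\equiv0$, exactly when some $\widetilde\lambda_i$ is the constant $\sigma$. The following theorem therefore contains the finiteness criterion of \cite{SLB}.

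\begin{theorem}\label{thm:upper}
Let $A,C$ be Hermitian with $C$ indefinite. The 2D-eigenvalues of $(A,C)$ consist of all points of the constant analytic eigencurves, together with
\[
N(A,C)\le D(C)
\]
isolated points. If $N(A,C)=D(C)$, then the eigencurves are disjoint and nonconstant, and all 2D-eigenvalues are nondegenerate.
\end{theorem}

Renumber the analytic eigencurves so that $\widetilde\lambda_1,\dots,\widetilde\lambda_d$ is a list of the nonconstant ones without repetition. The proof rests on the function
\begin{equation}\label{eq:Pi}
\Pi(\mu)=\prod_{i=1}^d\widetilde\lambda_i'(\mu)\prod_{1\le i<j\le d}\bigl(\widetilde\lambda_i(\mu)-\widetilde\lambda_j(\mu)\bigr)^2 .
\end{equation}

\begin{proposition}\label{prop:Pi}
$\Pi$ is a nonzero polynomial of degree at most $D(C)$. If $\deg\Pi=D(C)$, then $d=n$.
\end{proposition}

\begin{proof}
Each factor in \eqref{eq:Pi} is analytic and not identically zero, so $\Pi\not\equiv0$.

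Regard $f$ as a monic polynomial in $\lambda$ over the field $\R(\mu)$. Its monic factor $f/\gcd(f,f_\lambda)$ has coefficients in $\R[\mu]$ by Gauss's lemma. A greatest common divisor does not change under field extension, so this factor is the product of $\lambda-\widetilde\lambda_i$ over the distinct analytic eigencurves. After dividing out the factors that belong to constant eigencurves, we find that
\[
g(\mu,\lambda)=\prod_{i=1}^d\bigl(\lambda-\widetilde\lambda_i(\mu)\bigr)\in\R[\mu,\lambda].
\]
Since $g_\mu(\mu,\widetilde\lambda_i)=-\widetilde\lambda_i'\prod_{j\ne i}(\widetilde\lambda_i-\widetilde\lambda_j)$, we have $\Pi=\pm\prod_ig_\mu(\mu,\widetilde\lambda_i)$. Up to sign, this is the resultant of $g$ and $g_\mu$ with respect to $\lambda$. Hence $\Pi$ is a polynomial.

Put $c_0=0$. For $0\le k\le s$, let $m_k'$ be the number of indices $i\le d$ with $\gamma_i=c_k$ in \eqref{eq:asym}, and let $r'=m_1'+\dots+m_s'$. Then $m_k'\le m_k$ for all $k$, and $m_k'\ge1$ for $k\ge1$. As $\mu\to+\infty$, the difference $\widetilde\lambda_i-\widetilde\lambda_j$ is $O(\mu)$, and it is $O(1)$ if $\gamma_i=\gamma_j$. The derivative $\widetilde\lambda_i'$ is $O(1)$, and it is $O(\mu^{-2})$ if $\gamma_i=0$. Consequently
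\[
\deg\Pi\le2\sum_{0\le k<l\le s}m_k'm_l'-2m_0'
=2\sum_{1\le k<l\le s}m_k'm_l'+2m_0'(r'-1).
\]
Since $s\ge2$ and $r'\ge2$, the last expression is strictly increasing in each $m_k'$. It is thus at most $D(C)$, with equality only if $m_k'=m_k$ for all $k$, that is, $d=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Theorem~\ref{thm:known}(b), every point of a constant eigencurve is a 2D-eigenvalue. Let $(\mu_*,\lambda_*)$ be any other 2D-eigenvalue. If it lies on two of the curves $\widetilde\lambda_1,\dots,\widetilde\lambda_d$, say $\widetilde\lambda_i$ and $\widetilde\lambda_j$, assign to it the factor $(\widetilde\lambda_i-\widetilde\lambda_j)^2$ of $\Pi$. If it lies on only one of them, say $\widetilde\lambda_i$, then $\widetilde\lambda_i'(\mu_*)=0$ by Theorem~\ref{thm:known}(b), and we assign to it the factor $\widetilde\lambda_i'$.

The assigned factor vanishes at $\mu_*$, and different points with the same abscissa receive different factors. So the number of such points with abscissa $\mu_*$ is at most the multiplicity of $\mu_*$ as a zero of $\Pi$. Their total number is at most $\deg\Pi\le D(C)$. In particular, they are precisely the isolated 2D-eigenvalues.

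If equality holds, then $d=n$ by Proposition~\ref{prop:Pi}. Moreover, no factor in \eqref{eq:Pi} has a multiple real zero, because at each abscissa it is assigned to at most one point. Hence the squared factors have no real zeros, and each $\widetilde\lambda_i'$ has only simple zeros.
\end{proof}

\section{Existence of extremal pairs}\label{sec:sharp}

We call $(A,C)$ \emph{extremal} if $N(A,C)=D(C)$. A simultaneous unitary similarity does not change the 2D-eigenvalues, so it suffices to consider diagonal $C$.

\begin{theorem}\label{thm:sharp}
Fix integers $s\ge2$, $m_0\ge0$ and $m_1,\dots,m_s\ge1$, and real numbers $c_1>0>c_2$. There are positive thresholds $\rho_k=\rho_k(c_1,\dots,c_{k-1})\le\min_{l<k}|c_l|$, $3\le k\le s$, with the following property. If $c_3,\dots,c_s$ are chosen successively, with arbitrary signs and with $0<|c_k|<\rho_k$, and
\[
C=\diag(c_1I_{m_1},\dots,c_sI_{m_s},0_{m_0}),
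\]
then there is a real symmetric matrix $A$ such that $(A,C)$ has exactly $D(C)$ 2D-eigenvalues.
\end{theorem}

For $s=2$ there is no restriction on the eigenvalues. The proof adds one eigenvalue of $C$ at a time, with its full multiplicity, and uses three propositions. The first one locates a suitable level for the new eigencurves.

\begin{proposition}\label{prop:level}
Let $(A,C)$ be a real symmetric extremal pair of order $n$ with $C$ nonsingular, and let $\lambda^*=\min_\mu\lambda_1(\mu)$. For every $\alpha<\lambda^*$ sufficiently close to $\lambda^*$, the polynomial $f(\cdot,\alpha)$ has two nonreal roots $\xi\pm\ii\eta$, $\eta>0$, and $n-2$ simple real roots $\nu_1,\dots,\nu_{n-2}$. If $y_k$ is a nonzero real null vector of $A-\nu_kC-\alpha I$, then
\begin{equation}\label{eq:signs}
(\nu_k-\xi)\,y_k^TCy_k<0 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:coercive}, the minimum of $\lambda_1$ is attained at some $\mu^*$. By Theorem~\ref{thm:upper}, the eigencurves are disjoint and $(\mu^*,\lambda^*)$ is nondegenerate. Thus $\mu^*$ is a root of multiplicity exactly two of $f(\cdot,\lambda^*)$, which has degree $n$.

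The matrix $M=A-\mu^*C-\lambda^*I$ is negative semidefinite. Let $\nu\ne\mu^*$ be another complex root, and let $My=(\nu-\mu^*)Cy$ with $y\ne0$. Since $C$ is nonsingular, $My\ne0$, and therefore
\[
(\nu-\mu^*)\,y^HCy=y^HMy<0 .
\]
So $\nu$ is real. The unique eigencurve through $(\nu,\lambda^*)$ has slope $-y^HCy/y^Hy$, which is nonzero and has the sign of $\nu-\mu^*$. In particular, $\nu$ is a simple root.

When $\lambda^*$ is replaced by a nearby $\alpha$, these $n-2$ roots remain real and simple, and the slopes keep their signs. The other two roots tend to $\mu^*$ as $\alpha\to\lambda^*$. They are nonreal for $\alpha$ slightly below $\lambda^*$, because then $\lambda_1(\mu)>\alpha>\lambda_2(\mu)$ on a fixed real neighborhood of $\mu^*$. Since $\xi\to\mu^*$, we obtain \eqref{eq:signs}.
\end{proof}

The next proposition produces a rational function whose finite critical points are all real. Up to scaling, its graph will be the shape of a new eigencurve.

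\begin{proposition}\label{prop:rational}
Let $(A,C)$ and $\alpha$ be as in Proposition~\ref{prop:level}, and let $\tau\in\{-1,0,1\}$. There is $b\in\R^n$ such that the derivative of
\begin{equation}\label{eq:phi}
\phi(\mu)=\tau\mu+b^T(A-\mu C-\alpha I)^{-1}b
\end{equation}
has $2n$ simple real zeros if $\tau\ne0$, and $2n-2$ simple real zeros if $\tau=0$. None of them is a root of $f(\cdot,\alpha)$.
\end{proposition}

\begin{proof}
Put $\nu_{n-1}=\xi+\ii\eta$ and $\nu_n=\xi-\ii\eta$, with null vectors $y_{n-1}$ and $y_n=\overline{y_{n-1}}$. The $\nu_k$ are the eigenvalues of $C^{-1}(A-\alpha I)$ and are distinct. Hence $Y=[y_1,\dots,y_n]$ is nonsingular, and the symmetry of $A$ and $C$ gives $y_k^TCy_l=0$ for $k\ne l$. So $Y^TCY$ is diagonal and nonsingular, and
\[
(A-\mu C-\alpha I)^{-1}=\sum_{k=1}^n\frac{y_ky_k^T}{(\nu_k-\mu)\,y_k^TCy_k},
\qquad
\phi'(\mu)=\tau+\sum_{k=1}^n\frac{(b^Ty_k)^2}{(\mu-\nu_k)^2\,y_k^TCy_k}.
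\]
The vectors $y_1,\dots,y_{n-2},\real y_{n-1},\imag y_{n-1}$ form a basis of $\R^n$. We may thus prescribe the real numbers $b^Ty_k$, $k\le n-2$, and the complex number $b^Ty_{n-1}$ freely. By \eqref{eq:signs}, for every $\omega\in\mathbb{C}$ and $\delta>0$ there is $b\in\R^n$ such that, for real $\mu$,
\begin{equation}\label{eq:phiprime}
\phi'(\mu)=G(\mu)-\delta\sum_{k=1}^{n-2}\frac{\sign(\nu_k-\xi)}{(\mu-\nu_k)^2},
\qquad
G(\mu)=\tau+\real\frac{\omega}{(\mu-\xi-\ii\eta)^2}.
\end{equation}

Take $\omega=T(\theta-\ii)$ with $T>0$ and $\theta\in\R$. Then $G=\tau+T\psi$, where
\[
\psi(\mu)=\frac{\theta(t^2-\eta^2)+2\eta t}{(t^2+\eta^2)^2},\qquad t=\mu-\xi .
\]
Fix $\theta\ne0$ with $\theta\tau\le0$, so small that $\psi(\nu_k)$ has the sign of $\nu_k-\xi$ for every $k\le n-2$. The function $\psi$ has two simple real zeros. It has the sign of $-\theta$ between them and the sign of $\theta$ outside them.

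If $\tau=0$, take $T=1$, so that $G$ has two simple real zeros. If $\tau\ne0$, fix three points, in increasing order, at which $\psi$ has the signs $-\tau,\tau,-\tau$. Take $T$ so large that $G$ has the sign of $\psi$ at these points and at $\nu_1,\dots,\nu_{n-2}$. Since $G\to\tau$ as $|\mu|\to\infty$, the function $G$ has four distinct real zeros. They are simple because its numerator has degree four. In both cases
\[
\sign G(\nu_k)=\sign(\nu_k-\xi)\ne0,\qquad k\le n-2 .
\]

Choose pairwise disjoint closed intervals centered at the zeros of $G$ and at $\nu_1,\dots,\nu_{n-2}$. For small $\delta$, the functions $\phi'$ and $G$ have the same sign at all their endpoints. So $\phi'$ has a zero in the interval around each zero of $G$. At both endpoints of the interval around $\nu_k$, it has the sign of $\nu_k-\xi$. By \eqref{eq:phiprime}, it tends to infinity with the opposite sign as $\mu\to\nu_k$. Hence it has a zero on each side of $\nu_k$ in that interval.

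This gives $4+2(n-2)=2n$ zeros if $\tau\ne0$, and $2+2(n-2)=2n-2$ zeros if $\tau=0$. The nonzero polynomial $f(\mu,\alpha)^2\phi'(\mu)$ has degree at most $2n$ and $2n-2$, respectively. Therefore all these zeros are simple.
\end{proof}

\begin{proposition}\label{prop:border}
Let $(A,C)$ be a real symmetric extremal pair of order $n$ with $C$ nonsingular, and let $m\ge1$. There is $\rho>0$ such that for every real $c$ with $|c|<\rho$, including $c=0$, the matrix $\diag(C,cI_m)$ is the second matrix of a real symmetric extremal pair.
\end{proposition}

\begin{proof}
Fix $\tau\in\{-1,0,1\}$. Choose distinct levels $\alpha_1,\dots,\alpha_m$ as in Proposition~\ref{prop:level}, none of which is the ordinate of a 2D-eigenvalue of $(A,C)$. Let $b_j$ and $\phi_j$ be given by Proposition~\ref{prop:rational} for $\alpha_j$ and $\tau$. With $B=[b_1,\dots,b_m]$, put
\[
A_\epsilon=\begin{bmatrix}A&\epsilon B\\ \epsilon B^T&\diag(\alpha_1,\dots,\alpha_m)\end{bmatrix},
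\qquad
C_\epsilon=\begin{bmatrix}C&\\ &\tau\epsilon^2I_m\end{bmatrix}.
\]
At $\epsilon=0$ the characteristic polynomial is $f(\mu,\lambda)\prod_j(\lambda-\alpha_j)$. The $D(C)$ vertices of $f$ are vertices of this product, so they persist for small $\epsilon$.

Now fix $j$, substitute $\lambda=\alpha_j+\epsilon^2v$ in $A_\epsilon-\mu C_\epsilon-\lambda I$, and divide row $n+j$ and column $n+j$ by $\epsilon$. The resulting determinant is a real polynomial in $(\mu,v,\epsilon)$. At $\epsilon=0$ it equals the nonzero constant $\prod_{k\ne j}(\alpha_k-\alpha_j)$ times
\[
\det\begin{bmatrix}A-\mu C-\alpha_jI&b_j\\ b_j^T&-\tau\mu-v\end{bmatrix}
=-\det(A-\mu C-\alpha_jI)\,\bigl(v+\phi_j(\mu)\bigr).
\]
Each zero $\mu_*$ of $\phi_j'$ found in Proposition~\ref{prop:rational} gives a vertex $(\mu_*,-\phi_j(\mu_*))$ of this polynomial. For small $\epsilon>0$ it gives a nondegenerate 2D-eigenvalue of $(A_\epsilon,C_\epsilon)$, which tends to $(\mu_*,\alpha_j)$ as $\epsilon\to0$.

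All the points obtained have different limits, so they are distinct for small $\epsilon$. Thus, for all sufficiently small $\epsilon>0$,
\[
N(A_\epsilon,C_\epsilon)\ge
\begin{cases}
D(C)+2mn,&\tau\ne0,\\
D(C)+2m(n-1),&\tau=0.
\end{cases}
\]
Once $\epsilon^2<\min_k|c_k|$, the right-hand side equals $D(C_\epsilon)$ by \eqref{eq:D}. By Theorem~\ref{thm:upper}, the pair is extremal. The three values of $\tau$ cover all sufficiently small $c=\tau\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Start with $C=\diag(c_1I_{m_1},c_2I_{m_2})$ and a real diagonal matrix $A_0$ with distinct diagonal entries. The analytic eigencurves form two families of parallel lines with slopes of opposite signs. They cross in $m_1m_2$ distinct points, each of which lies on exactly two lines. Apply Proposition~\ref{prop:cross} at all these points, with $E$ the matrix of all ones. For small $\epsilon>0$, the pair $(A_0+\epsilon E,C)$ has at least $2m_1m_2=D(C)$ isolated 2D-eigenvalues, so it is extremal.

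Now apply Proposition~\ref{prop:border} to append $c_3I_{m_3},\dots,c_sI_{m_s}$ in turn. The second matrix remains nonsingular, and each step supplies the next threshold. If $m_0>0$, apply it once more with $c=0$ and $m=m_0$. By Theorem~\ref{thm:upper}, all 2D-eigenvalues of the resulting extremal pair are isolated.
\end{proof}

\begin{corollary}\label{cor:rank}
Let $p,q\ge1$ and $r=p+q\le n$. Among the Hermitian pairs of order $n$ in which $C$ has $p$ positive and $q$ negative eigenvalues, the maximum of $N(A,C)$ is $(r-1)(2n-r)$. It is attained by a real symmetric pair. For $r=n$, the value $n(n-1)$ is attained on a nonempty open set of such pairs.
\end{corollary}

\begin{proof}
We have $D(C)\le r(r-1)+2(n-r)(r-1)=(r-1)(2n-r)$, with equality when the nonzero eigenvalues are simple. Apply Theorems~\ref{thm:upper} and~\ref{thm:sharp}. The last statement holds because vertices persist.
\end{proof}

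In particular, a single negative eigenvalue of $C$ is enough for all $n(n-1)$ complex solutions to be real.

\section{3-by-3 2DEVPs}\label{sec:three}

Theorem~\ref{thm:sharp} restricts the eigenvalues of $C$ when $s\ge3$. The smallest case shows that some restriction is needed. For $n=3$, six isolated 2D-eigenvalues require $C$ to be nonsingular. After replacing $(C,\mu)$ by $(-C,-\mu)$ if necessary, we may assume that $C$ has two positive eigenvalues.

\begin{theorem}\label{thm:three}
Let $C=\diag(c_1,c_2,c_3)$ with $c_1\ge c_2>0>c_3$. There is a Hermitian matrix $A$ with $N(A,C)=6$ if and only if
\begin{equation}\label{eq:three}
\frac{2}{c_1}<\frac1{c_2}+\frac1{c_3}.
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:three}; then $c_1>c_2$. For $A_0=e_2e_3^T+e_3e_2^T$, the eigencurves are the line $\lambda=-c_1\mu$ and the two branches of the hyperbola $(\lambda+c_2\mu)(\lambda+c_3\mu)=1$. The line meets the hyperbola at the two points where $(c_1-c_2)(c_1-c_3)\mu^2=1$. At both points, implicit differentiation shows that the hyperbola has slope
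\[
\frac{c_1c_2c_3}{2c_1-c_2-c_3}\left(\frac2{c_1}-\frac1{c_2}-\frac1{c_3}\right)>0 .
\]
The eigenvectors there are $x=e_1$ and a unit vector $y\in\Span\{e_2,e_3\}$ with $e_2^Ty\ne0$. Proposition~\ref{prop:cross} applies at both points with $E=e_1e_2^T+e_2e_1^T$ and gives four 2D-eigenvalues. The two vertices of the hyperbola are not on the line, and they persist. Hence $N(A_0+\epsilon E,C)=6$ for small $\epsilon>0$.

Conversely, assume $N(A,C)=6$. By Theorem~\ref{thm:upper}, $c_1>c_2$, the eigencurves are disjoint, and all 2D-eigenvalues are nondegenerate. By convexity and concavity, $\lambda_1$ and $\lambda_3$ carry one 2D-eigenvalue each. So $\lambda_2$ has four critical points $\mu_1<\mu_2<\mu_3<\mu_4$. Since $\lambda_2\to\mp\infty$ as $\mu\to\pm\infty$, the points $\mu_1,\mu_3$ are local minimizers and $\mu_2,\mu_4$ are local maximizers.

Put $v_j=\lambda_2(\mu_j)$. The cubic $f(\cdot,v_j)$ has the double root $\mu_j$ and exactly one further root $w_j$. The limits of $\lambda_2$ show that $w_j>\mu_j$ for $j=1,3$ and $w_j<\mu_j$ for $j=2,4$. In particular, $\lambda_2$ does not take the value $v_3$ to the left of $\mu_3$, so $v_1>v_3$. It follows that $w_1\in(\mu_2,\mu_3)$. Then $\lambda_2$ does not take the value $v_1$ to the right of $\mu_3$, so $v_4<v_1$. We conclude that
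\[
v_3<v_4<v_1<v_2 .
\]

Let $\nu_1,\nu_2,\nu_3$ be the complex roots of $f(\cdot,\lambda)$, and define
\[
\chi(\lambda)=(2\nu_1-\nu_2-\nu_3)(2\nu_2-\nu_1-\nu_3)(2\nu_3-\nu_1-\nu_2).
\]
This is symmetric in the eigenvalues $\nu_i$ of $C^{-1}(A-\lambda I)$, so it is a real polynomial in $\lambda$. Put $d_i=1/c_i$. As $\lambda\to\infty$, the ratios $\nu_i/\lambda$ tend to the numbers $-d_i$. Hence $\deg\chi\le3$, and the coefficient of $\lambda^3$ is
\[
-(2d_1-d_2-d_3)(2d_2-d_1-d_3)(2d_3-d_1-d_2).
\]
Since $d_2>d_1>d_3$, this coefficient has the sign of $2d_1-d_2-d_3$. On the other hand, $\chi(v_j)=2(w_j-\mu_j)^3$, so $\chi$ has the signs $+,-,+,-$ at $v_3<v_4<v_1<v_2$. It must therefore have degree three and a negative leading coefficient. This is \eqref{eq:three}.
\end{proof}

\begin{example}
Both $\diag(4,1,-4)$ and $\diag(2,1,-1)$ have $D(C)=6$ and the same inertia. The first admits six 2D-eigenvalues, and the second does not. \hfill$\Box$
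\end{example}

\section{Possible numbers of 2D-eigenvalues}\label{sec:range}

In this section $C$ is a fixed nonsingular indefinite matrix. By \eqref{eq:asym}, no eigencurve is constant, so $N(A,C)$ counts all 2D-eigenvalues.

\begin{theorem}\label{thm:range}
Let $C$ be nonsingular and indefinite. Let $\mathcal N(C)$ be the set of values of $N(A,C)$ over all Hermitian $A$ for which the eigencurves are disjoint. Then $\min\mathcal N(C)=2\min\{p,q\}$. If some pair $(A_0,C)$ has at least $K$ nondegenerate 2D-eigenvalues, then $\mathcal N(C)$ contains every integer $k$ with $2\min\{p,q\}\le k\le K$. In particular, for every nonsingular $C$ as in Theorem~\ref{thm:sharp},
\[
\mathcal N(C)=\{k\in\mathbb{Z}\mid 2\min\{p,q\}\le k\le D(C)\}.
\]
\end{theorem}

The proof uses two propositions. The first gives a pair with few 2D-eigenvalues.

\begin{proposition}\label{prop:few}
There is a Hermitian $A$ such that $(A,C)$ has exactly $2\min\{p,q\}$ 2D-eigenvalues, all of them nondegenerate.
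\end{proposition}

\begin{proof}
We may assume that $p\ge q$ and $C=\diag(\gamma_1,\dots,\gamma_n)$ with $\gamma_1\ge\dots\ge\gamma_n$. Put $\kappa=\min_i|\gamma_i|/\max_i|\gamma_i|$, $a_i=(\kappa/2)^{i/2}$, and
\[
A=\sum_{i=1}^qa_i\left(e_ie_{n+1-i}^T+e_{n+1-i}e_i^T\right).
\]
Write $L_j=\lambda+\gamma_j\mu$. The eigencurves form the hyperbolas $L_iL_{n+1-i}=a_i^2$ for $i\le q$ and the lines $L_j=0$ for $q<j\le p$. We claim that no hyperbola meets a line or another hyperbola.

Take a point on the $i$-th hyperbola. By the symmetry $(\mu,\lambda)\mapsto(-\mu,-\lambda)$, we may assume that $L_i$ and $L_{n+1-i}$ are positive there. Both $\lambda$ and the $L_j$ with $i<j<n+1-i$ are convex combinations of these two numbers, so they are positive. Hence the point is on none of the lines. Let $i<j\le q$. If $\mu\ge0$, then $L_j\ge\kappa L_i$ and $L_{n+1-j}\ge L_{n+1-i}$. If $\mu\le0$, then $L_j\ge L_i$ and $L_{n+1-j}\ge\kappa L_{n+1-i}$. In both cases $L_jL_{n+1-j}\ge\kappa a_i^2>a_j^2$, which proves the claim.

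All the lines have negative slopes, so by Theorem~\ref{thm:known}(b) they carry no 2D-eigenvalues. By Example~\ref{ex:hyperbola}, each hyperbola carries exactly two, and they are nondegenerate.
\end{proof}

Let $\mathcal H\cong\R^{n^2}$ be the space of Hermitian matrices. We use the following standard facts on semialgebraic sets \cite{BCR}: projections and closures do not increase dimension, and the complement in $\mathcal H$ of a closed semialgebraic set of codimension at least two is dense and connected.

\begin{proposition}\label{prop:generic}
There is an open, dense and connected set $\mathcal G\subseteq\mathcal H$ such that for every $A\in\mathcal G$ the eigencurves are disjoint and at most one 2D-eigenvalue is degenerate. At such a point the eigencurve has nonzero third derivative.
\end{proposition}

\begin{proof}
The Hermitian matrices with a multiple eigenvalue form an algebraic set of codimension three \cite{vNW}. Hence the set $\mathcal B_1$ of all $A$ whose eigencurves are not disjoint has codimension at least two. Let $\mathcal U$ be the complement of its closure. On $\R\times\mathcal U$, the sorted eigenvalues $\lambda_i(\mu,A)$ are analytic and semialgebraic. Primes denote derivatives in $\mu$. The derivative of $\lambda_i$ in the direction $E\in\mathcal H$ is $x(\mu)^HEx(\mu)$, where $x(\mu)$ is an analytic unit eigenvector.

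Suppose that $\lambda_i(\mu_0+t)=\lambda_0+O(t^\ell)$. Write $x(\mu_0+t)=x_0+x_1t+x_2t^2+\cdots$ and $M=A-\mu_0C-\lambda_0I$. Comparing coefficients in $(M-tC)x(\mu_0+t)=O(t^\ell)$ gives
\begin{equation}\label{eq:chain}
Mx_0=0,\qquad Mx_k=Cx_{k-1}\quad(1\le k<\ell).
\end{equation}
Thus $x_0,\dots,x_{\ell-1}$ is a Jordan chain of $C^{-1}M$, and these vectors are linearly independent.

Let $\mathcal B_2$ be the set of $A\in\mathcal U$ such that $\lambda_i'=\lambda_i''=\lambda_i'''=0$ at some $\mu_0$, for some $i$. Here \eqref{eq:chain} holds with $\ell=4$. We can choose $E\in\mathcal H$ with $x_k^HEx_l=0$ for $1\le k,l\le3$ and with arbitrary real values $x_0^HEx_k$, $k=1,2,3$. The coefficient of $t^k$ in $x^HEx$ is then $2x_0^HEx_k$. So the map $(\mu,A)\mapsto(\lambda_i',\lambda_i'',\lambda_i''')$ is a submersion at each of its zeros. Its zero set has dimension at most $n^2+1-3$, and so has $\mathcal B_2$.

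Let $\mathcal B_3$ be the set of $A\in\mathcal U$ that have two distinct degenerate 2D-eigenvalues, $(\mu_0,\lambda_0)$ on $\lambda_i$ and $(\nu_0,\sigma_0)$ on $\lambda_j$, both with nonzero third derivative. We show that
\[
(\mu,\nu,A)\mapsto\bigl(\lambda_i'(\mu),\lambda_i''(\mu),\lambda_j'(\nu),\lambda_j''(\nu)\bigr)
\]
is a submersion at $(\mu_0,\nu_0,A)$. Its derivatives in $\mu$ and $\nu$ are nonzero multiples of the second and fourth coordinate vectors. Let $x_0,x_1,x_2$ and $y_0,y_1,y_2$ be the chains \eqref{eq:chain} at the two points. The gradients in $A$ of the first and third components are
\[
x_0x_1^H+x_1x_0^H\quad\text{and}\quad y_0y_1^H+y_1y_0^H .
\]
Their ranges are the planes $V=\Span\{x_0,x_1\}$ and $W=\Span\{y_0,y_1\}$. To see that the gradients are linearly independent, it suffices to prove $V\ne W$.

By \eqref{eq:chain}, $V$ is invariant under $C^{-1}(A-\lambda_0I)$, with $\mu_0$ as the only eigenvalue. Moreover, $CV$ lies in the range of $M$, which is orthogonal to $x_0$. Likewise, $W$ is invariant under $C^{-1}(A-\sigma_0I)$, with $\nu_0$ as the only eigenvalue. Suppose $V=W$. Subtracting the two operators gives $(\lambda_0-\sigma_0)x_0\in CV$, so $\lambda_0=\sigma_0$. Then the two operators agree, so $\mu_0=\nu_0$. This contradicts the assumption that the points are distinct. The map is therefore a submersion, and $\dim\mathcal B_3\le n^2+2-4$.

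The complement $\mathcal G$ of the closure of $\mathcal B_1\cup\mathcal B_2\cup\mathcal B_3$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
By \eqref{eq:coercive}, at least $2\min\{p,q\}$ sorted eigencurves have a global extremum. If the eigencurves are disjoint, these extrema are distinct 2D-eigenvalues. This proves the lower bound.

Every solution of \eqref{2deig} satisfies $\lambda=x^HAx$ and $\mu\|Cx\|^2=x^HCAx$. Hence $|\lambda|\le\|A\|$ and $|\mu|\le\|A\|\|C^{-1}\|$. By compactness, for $A'$ close to $A$, all 2D-eigenvalues of $(A',C)$ lie in prescribed neighborhoods of those of $(A,C)$. Near a nondegenerate 2D-eigenvalue there is exactly one. Near a degenerate one on a simple eigencurve with nonzero third derivative, there are at most two, by Rolle's theorem.

Consequently, every $A\in\mathcal G$ has a neighborhood on which $|N(A',C)-N(A,C)|\le1$. Suppose that an integer $k$ is not a value of $N(\cdot,C)$ on $\mathcal G$. Then the sets $\{N<k\}$ and $\{N>k\}$ are open in $\mathcal G$ and partition it. Since $\mathcal G$ is connected, one of them is empty. The values on $\mathcal G$ thus form an interval of integers.

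Near the matrix of Proposition~\ref{prop:few} we have $N=2\min\{p,q\}$, and near $A_0$ we have $N\ge K$. Since $\mathcal G$ is dense, the interval contains $2\min\{p,q\}$ and an integer that is at least $K$. The last statement of the theorem now follows from Theorems~\ref{thm:upper} and~\ref{thm:sharp}.
\end{proof}

\begin{corollary}\label{cor:all}
Let $n\ge2$, and let $k$ be an integer. There is a Hermitian pair $(A,C)$ of order $n$, with $C$ indefinite, that has exactly $k$ 2D-eigenvalues if and only if $1\le k\le n(n-1)$.
\end{corollary}

\begin{proof}
The minimum of $\lambda_1$ is always a 2D-eigenvalue, and a finite number of 2D-eigenvalues is at most $D(C)\le n(n-1)$. Conversely, take a nonsingular $C$ from Theorem~\ref{thm:sharp} with simple eigenvalues and $q=1$. Theorem~\ref{thm:range} gives every $k$ from $2$ to $n(n-1)$. For $A=0$, the only 2D-eigenvalue is $(0,0)$.
\end{proof}

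\section{Application to the distance to instability}\label{sec:dti}

Let $\widehat A\in\mathbb{C}^{m\times m}$ be stable, that is, let all its eigenvalues have negative real parts. Its distance to instability is $\min_{\mu\in\R}\sigma_{\min}(\widehat A-\ii\mu I)$ \cite{VanLoan}. In \cite{SLB}, this problem is written as the 2DEVP of
\begin{equation}\label{eq:dti}
A=\begin{bmatrix}&\widehat A\\ \widehat A^H&\end{bmatrix},\qquad
C=\begin{bmatrix}&\ii I\\ -\ii I&\end{bmatrix},
\end{equation}
for which $\lambda_m(\mu)=-\lambda_{m+1}(\mu)=\sigma_{\min}(\widehat A-\ii\mu I)$. It is deduced there that the number of local minimizers is finite. The generic complex count in order $2m$ is $4m^2-2m$. The true maximum is about half of that.

\begin{theorem}\label{thm:dti}
Over all stable $\widehat A\in\mathbb{C}^{m\times m}$, the maximum number of 2D-eigenvalues of the pair \eqref{eq:dti} is $2m^2$. For every stable $\widehat A$, the function $\sigma_{\min}(\widehat A-\ii\mu I)$ has at most $m(m-1)/2+1$ local minimizers $\mu\in\R$.
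\end{theorem}

\begin{proof}
The eigenvalues of $C$ are $\pm1$, each of multiplicity $m$. So there are at most $D(C)=2m^2$ 2D-eigenvalues.

For $\widehat A_0=\diag(-1+\ii,-1+2\ii,\dots,-1+m\ii)$, the pair splits into $2\times2$ blocks on the coordinates $(j,m+j)$. The eigencurves are $\pm\sqrt{1+(\mu-j)^2}$, and they have the $2m$ nondegenerate 2D-eigenvalues $(j,\pm1)$. For $j<k$, the curves of blocks $j$ and $k$ cross at two points with abscissa $(j+k)/2$, with opposite nonzero slopes. No third curve passes through these points.

Let $F$ be strictly upper triangular with all entries above the diagonal equal to one, and put $E=\left[\begin{smallmatrix}&F\\F^H&\end{smallmatrix}\right]$. Let $x$ and $y$ be the eigenvectors of blocks $j$ and $k$ at a crossing. Each has two nonzero components, and $x^HEy=\overline{x}_jy_{m+k}\ne0$. By Proposition~\ref{prop:cross}, for small $\epsilon>0$ the stable matrix $\widehat A_0+\epsilon F$ gives $2m+4\binom m2=2m^2$ 2D-eigenvalues.

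Now let $\widehat A$ be any stable matrix, and let $\lambda_m$ have $L$ local minimizers. They are finite in number and hence strict. By Proposition~\ref{prop:generic}, we can perturb $A$ slightly within $\mathcal H$ so that the eigencurves become disjoint. The perturbed $\lambda_m$ still has at least $L$ local minimizers, and a local maximizer lies between any two of them. So it carries at least $2L-1$ 2D-eigenvalues. The same holds for $\lambda_{m+1}$, with minima and maxima exchanged. By \eqref{eq:coercive}, each of the other $2m-2$ eigencurves carries at least one. Theorem~\ref{thm:upper} gives $2(2L-1)+2m-2\le2m^2$, which is the stated bound.
\end{proof}

\begin{remark}
We do not claim that the bound on the local minimizers of $\sigma_{\min}$ is attained for all $m$.
\end{remark}

\section{Conclusion}\label{sec:conclude}

For any given nullity, multiplicities and signs of the eigenvalues of an indefinite $C$, the largest number of isolated 2D-eigenvalues is the number $D(C)$ in \eqref{eq:D}. This turns the finiteness criterion of Su, Lu and Bai into a sharp count, and shows that the complex count $n(n-1)$ is attained by real solutions. Every smaller positive integer occurs as well.

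The maximum over $A$ for an individual matrix $C$ is a finer quantity. It equals $D(C)$ when $C$ has two distinct nonzero eigenvalues, or when its spectrum is graded as in Theorem~\ref{thm:sharp}. Theorem~\ref{thm:three} shows that it can be smaller otherwise. We have not determined it for general $C$.

\end{document}
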